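\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Local Minima and Multi-Degrees in Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algebraic degree of a polynomial optimization problem counts its complex critical points. We ask how many of them can be real local minima. For one explicit family of multi-degrees there are never any strict local minima. For all other positive multi-degrees, the maximal number of nondegenerate local minima equals the algebraic degree up to a factor $C^r$, where $r$ is the dimension of the feasible set and $C$ is an absolute constant. An exponential factor is unavoidable. We also construct instances whose critical points are all real, and count their local extrema exactly.
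\end{abstract}
\maketitle

\section{Introduction}

This paper is about the local solutions of the program
\begin{equation}\label{eq:program}
\operatorname{minimize}\ f_0(x)\quad\text{over all } x\in\R^n \text{ with } f_1(x)=\dots=f_m(x)=0 .
\end{equation}
The variables come in blocks $X_1,\dots,X_k$ of sizes $n_1,\dots,n_k$, and $r=n-m\ge 0$. A \emph{format} consists of these sizes and of integers $d_{j,i}\ge1$. An \emph{instance} of the format is a program in which $f_j$ has degree at most $d_{j,i}$ in $X_i$. The \emph{algebraic degree} $N$ is the number of complex critical points of a generic instance. It was computed by Nie and Ranestad \cite{NR} for $k=1$, and by Rose \cite{Rose} for all $k$.

A critical point is a \emph{regular minimum} if it is real, the gradients of the constraints are independent there, and the Hessian of $\mathcal L=f_0-\sum\lambda_jf_j$ is positive definite on the tangent space of the feasible set. Let $\mu$ be the largest number of regular minima of an instance. Regular minima survive small perturbations, so $\mu\le N$. This bound on the number of points where a local method can stop is one motivation for computing $N$ \cite{LMR1}. We ask how good the bound is.

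\begin{example}[$n=k=4$]
Without constraints, a polynomial of degree one in each variable has no strict local minimum. One linear constraint changes this. For small $\eps>0$,
\[
f_0=(x_1-x_2)(x_3-x_4)+\eps\big((x_1+x_3)(x_2+x_4)+(x_1x_3+1)(x_2x_4+1)\big)
\]
has regular minima at $\pm(1,1,-1,-1)$ on the hyperplane $x_1-x_2=x_3-x_4$.
\end{example}

Call a format \emph{flat} if some block $i$ has $n_i>m$ and $d_{0,i}=\dots=d_{m,i}=1$. Flat formats admit no strict local minima. We prove in Theorem~\ref{thm:main} that every other format satisfies
\[
C^{-r}N\le\mu\le N
\]
with an absolute constant $C$. For feasible sets of a fixed dimension, $N$ therefore gives the worst-case number of regular minima up to a constant, whatever the degrees and the numbers of variables, blocks and constraints.

The closest earlier work treats unconstrained problems and special feasible sets. For $k=1$ and $m=0$, a sum of univariate polynomials of degree $d$ can have $\lfloor d/2\rfloor^n$ minima, while $N=(d-1)^n$. The indices of critical points in two and three variables are studied in \cite{Durfee,Shustin,IS}. On a sphere, a quadratic has at most one local minimum that is not global \cite{Martinez}, and all critical points of a form can be real \cite{Kozhasov}. For $r=0$, the equality $\mu=N$ is a theorem of McLennan \cite{McLennan}. We know of no earlier uniform comparison of $\mu$ with $N$, even for $k=1$.

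Section~\ref{sec:construct} gives two constructions of local minima, and Section~\ref{sec:count} shows that one of them always comes close to $N$. In Section~\ref{sec:real} we give, for every format, an instance with $N$ real critical points and count its local extrema.

\section{Constructing local minima}\label{sec:construct}

We record degrees by linear forms in formal variables $Y_1,\dots,Y_k$:
\[
D_j=\sum_i d_{j,i}Y_i,\qquad G_j=\sum_i\lfloor d_{j,i}/2\rfloor Y_i,\qquad H=\sum_iY_i .
\]
Inequalities between power series are meant coefficientwise, so $2G_j\le D_j\le 2G_j+H$. Put $\mathbf n=(n_1,\dots,n_k)$ and $G^b=G_0^{b_0}\cdots G_m^{b_m}$. We write $[Y^\alpha]F$ for a coefficient of $F$, and
\[
\langle F\rangle=[Y^{\mathbf n}]\,D_1\cdots D_mF .
\]
A \emph{split polynomial of class} $\sum a_iY_i$ is a product of generic real affine-linear forms, $a_i$ of them in the variables $X_i$. The common zeros of $n$ split polynomials of classes $A_1,\dots,A_n$ are real and simple. There are $[Y^{\mathbf n}]A_1\cdots A_n$ of them, as one sees by choosing a factor of each.

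\begin{lemma}\label{lem:scales}
Let $\phi_\eps(w,\eta)=a(w)+\eps\,b(w,\eta,\eps)$ with $a,b$ smooth. Suppose that $a$ has a nondegenerate minimum at $w^*$ and that $b(w^*,\cdot,0)$ has one at $\eta^*$. Then for small $\eps>0$ the function $\phi_\eps$ has a nondegenerate local minimum tending to $(w^*,\eta^*)$.
\end{lemma}

\begin{proof}
Apply the implicit function theorem to $(\partial_w\phi_\eps,\eps^{-1}\partial_\eta\phi_\eps)=0$. After scaling the $\eta$-directions by $\eps^{-1/2}$, the Hessian at the solution tends to the direct sum of the two given Hessians.
\end{proof}

The next lemma removes a constraint. Part (a) is the classical quadratic penalty method. Part (b) puts the penalty inside another constraint, whose degree may be larger than that of the objective.

\begin{lemma}\label{lem:penalty}
Suppose that $f_0$ has $\nu$ regular minima subject to $f_1=\dots=f_m=g=0$. Drop the constraint $g$, and let $\eps>0$ be small.
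\begin{enumerate}
\item[(a)] Replacing $f_0$ by $f_0+g^2/\eps$ gives at least $\nu$ regular minima.
\item[(b)] Let $j\ge1$. After first adding a small linear form to $f_0$, replacing $f_j$ by $f_j\pm g^2/\eps$ gives at least $\nu/2$ regular minima for one of the two signs.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (b). At a regular minimum $x^*$, the multiplier $\lambda_j$ depends analytically on the linear form added to $f_0$. It is not constant, since adding $\tau\,df_j(x^*)$ shifts it by $\tau$. So we may assume $\lambda_j\neq0$ at all $\nu$ minima.

Choose local coordinates $(u,v,w)$ at $x^*$ with $u=(f_1,\dots,f_m)$ and $v=g$. The new feasible set is parametrized by $v=\eps\eta$, $u_j=\mp\eps\eta^2$, with the other entries of $u$ zero. On it,
\[
f_0=f_0(0,0,w)+\eps\big(\eta\,\partial_vf_0(0,0,w)\mp\eta^2\,\partial_{u_j}f_0(0,0,w)\big)+O(\eps^2).
\]
Since $\partial_{u_j}f_0(x^*)=\lambda_j$, Lemma~\ref{lem:scales} applies when $\mp\lambda_j>0$. For one sign this holds at half of the minima or more. In (a) we have $u=0$, and the coefficient of $\eps\eta^2$ is $1$ at every minimum.
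\end{proof}

Our first construction is efficient when there are many constraints. Put
\[
\delta_i=d_{1,i}+\dots+d_{m,i},\qquad \kappa_i=\max(0,\delta_i-n_i+1),\qquad \Theta=\prod_i(1-Y_i)^{-\kappa_i}.
\]

\begin{proposition}\label{prop:vertices}
For every $b\in\Z_{\ge0}^{m+1}$ we have $\mu\ge4^{-r}\langle G^b\Theta\rangle$.
\end{proposition}

\begin{proof}
We may assume $q=|b|\le r$ and $G^b\ne0$. Take split polynomials $\Pi_1,\dots,\Pi_m$ of classes $D_1,\dots,D_m$, and split polynomials $g_1,\dots,g_q$, of which $b_j$ have class $G_j$. We minimize a generic linear form $f_0$ subject to
\[
\Pi_j=\pm\eps\quad(1\le j\le m),\qquad g_1=\dots=g_q=0,
\]
with independent random signs. A \emph{vertex} is a set of linear factors, $n_i$ of them in block $i$, containing exactly one factor of each $g_l$ and some number $a_j\ge1$ of factors of each $\Pi_j$. Then $\sum_j(a_j-1)=r-q$. A vertex determines a real point at which no other factor vanishes.

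Near this point, $\{g_1=\dots=g_q=0\}$ has local coordinates $y_{j,1},\dots,y_{j,a_j}$ $(1\le j\le m)$ in which $\Pi_j=\pm\prod_c y_{j,c}$. Choose their signs so that all partial derivatives $\partial_{j,c}f_0(0)$ are positive. A constraint with $a_j=1$ just fixes $y_{j,1}=\pm\eps$. With probability at least $2^{q-r}$, all other constraints read $\prod_cy_{j,c}=\eps$. In that case put
\[
y_{j,c}=\eps^{1/a_j}\exp\theta_{j,c},\qquad \textstyle\sum_c\theta_{j,c}=0\qquad(a_j\ge2).
\]
The critical equations say that $\theta_{j,c}+\log\partial_{j,c}f_0(y)$ is independent of $c$. At $\eps=0$ this is a nonsingular linear system, so it has a bounded solution for small $\eps$. With $\dot y_{j,c}=y_{j,c}\dot\theta_{j,c}$, the Hessian there is
\[
\sum_{a_j\ge2}\sum_c\frac{\partial_{j,c}f_0}{y_{j,c}}\,\dot y_{j,c}^{\,2}+\nabla^2f_0(\dot y,\dot y).
\]
It is positive definite because these $y_{j,c}$ are positive and tend to zero. For some choice of signs, a fraction at least $2^{q-r}$ of the vertices thus yields regular minima. Removing the $g_l$ one by one with Lemma~\ref{lem:penalty} gives an instance of our format, and leaves a fraction at least $2^{-r}$.

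To count vertices, mark in each of them one factor of every $\Pi_j$. This can be done in $\prod a_j\le2^r$ ways. The number of marked vertices is
\[
\sum_{\beta+\gamma+\tau=\mathbf n}\big([Y^\beta]D_1\cdots D_m\big)\big([Y^\gamma]G^b\big)\prod_i\binom{\delta_i-\beta_i}{\tau_i}.
\]
Since $\delta_i-\beta_i\ge\delta_i-n_i+\tau_i$, the last product is at least $[Y^\tau]\Theta$. So the sum is at least $\langle G^b\Theta\rangle$.
\end{proof}

The second construction uses \emph{multilinear} polynomials, those of degree at most one in each block. No squares are available, so we imitate them by products of nearly equal polynomials in different blocks. We write $\binom{s}{\sigma}$ for the multinomial coefficient.

\begin{proposition}\label{prop:twins}
Take blocks $x_0,x_1,\dots$ of sizes $\sigma_0\ge\sigma_1\ge\cdots$ with sum $s$, and let $\sigma_0\le p\le s$. There is a multilinear program with $p$ constraints and at least $8^{-s}\binom s\sigma$ regular minima. For $a\le\sigma_0$, its $a$-th constraint is a linear form involving only blocks of size at least $a$.
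\end{proposition}

\begin{proof}
Let $M_l$ be the multinomial coefficient, and $t_l$ the sum, of those $\sigma_i$ for which $i$ is an odd multiple of $2^l$. We construct $M_0M_1\cdots$ regular minima by induction on the number of blocks. For one block, the constraints are the variables.

For more blocks, let $w=(x_1,x_3,\dots)$ and $u=(x_0-x_1,x_2-x_3,\dots)$, where shorter or missing blocks are padded with zeros. Then $(u,w)$ is a system of coordinates, and a multilinear polynomial in $u$ is multilinear in $x$. Put $p'=\min(p,s-t_0)$ and $p''=p-p'$. Induction gives a program $F_0(u),\dots,F_{p'}(u)$ with $M_1M_2\cdots$ regular minima. Its first $\sigma_0$ constraints have the required form in $x$ as well.

Take split polynomials $g_1,\dots,g_{t_0}$ of degree one in each block of $w$. They have $M_0$ simple real common zeros. Let $\bar x$ be $(x_0,x_2,\dots)$, with each block truncated to the size of its successor. Then
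\[
h=\sum_{l>p''}g_l(w)\,g_l(\bar x)
\]
is multilinear in $x$. For $u=0$ we have $\bar x=w$. Each of the $M_0$ zeros is then a regular minimum of $h$, as a function of $w$, subject to $g_1=\dots=g_{p''}=0$. These minima persist for all $u$ near $0$. After rescaling the argument of the $F_j$, all the chosen minima of $F_0$ lie in this neighbourhood. Now minimize $F_0+\eps h$ subject to
\[
F_1(u)=\dots=F_{p'}(u)=0,\qquad g_1(w)=\dots=g_{p''}(w)=0 .
\]
The feasible set is a product, so Lemma~\ref{lem:scales} gives $M_0M_1\cdots$ regular minima.

Finally, the multinomial expansion of $(\frac12+\frac14+\cdots)^s=1$ gives
\[
\frac{\binom s\sigma}{M_0M_1\cdots}=\frac{s!}{\sigma_0!\,t_0!\,t_1!\cdots}\le 2^{\,s+\sum_l(l+1)t_l}.
\]
As $\sigma$ is nonincreasing, $\sum_l(l+1)t_l=\sum_{l\ge0}\sum_{a\ge1}\sigma_{a2^l}\le\sum_{l\ge0}s/2^l=2s$.
\end{proof}

\section{Counting local minima}\label{sec:count}

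The algebraic degree is
\begin{equation}\label{eq:degree}
N=\langle\Sigma\rangle,\qquad \Sigma=\frac{\prod_i(1-Y_i)^{n_i}}{\prod_{j=0}^m(1-D_j)} .
\end{equation}
This is \cite[Theorem 3.4]{Rose}, in the form used in Example 3.5 there; the printed statement has $\prod(1-D_j)$ in place of $D_1\cdots D_m$. It is also a case of \cite[Theorem C]{LMR1}.

Let $r\ge1$. A linear form in $Y$ with nonnegative coefficients is a nef class on the closure of a generic feasible set in $\prod\mathbb P^{n_i}$. This closure is irreducible of dimension $r$, and $\langle B_1\cdots B_r\rangle$ is the intersection number on it. We use the reverse Khovanskii--Teissier inequality of Lehmann and Xiao \cite{LX}, in the mixed form of \cite[Theorem 3.5]{JL}: for nef classes $B,B_1,\dots,B_r$ and $0\le t\le r$,
\begin{equation}\label{eq:rkt}
\langle B^r\rangle\,\langle B_1\cdots B_r\rangle\le\binom rt\langle B^{r-t}B_1\cdots B_t\rangle\,\langle B^tB_{t+1}\cdots B_r\rangle .
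\end{equation}
Real coefficients are allowed, by homogeneity and continuity. Let $h_r$ be the complete homogeneous symmetric polynomial. The point of the next estimate is that its constant does not depend on $p$.

\begin{lemma}\label{lem:complete}
Let $A_1,\dots,A_p\ge0$ be linear forms with sum $A$. There are $B_1,\dots,B_r$ in $\{A_1,\dots,A_p,A/r\}$ such that
\[
\langle h_r(A_1,\dots,A_p)\rangle\le30^r\langle B_1\cdots B_r\rangle .
\]
\end{lemma}

\begin{proof}
Let $M$ be the largest of these numbers $\langle B_1\cdots B_r\rangle$. Let $B$ maximize $\langle B^r\rangle$ on the convex hull of the $A_l$. For $C_1,\dots,C_r$ in that hull,
\[
r!\,\langle C_1\cdots C_r\rangle\le\langle(C_1+\dots+C_r)^r\rangle\le r^r\langle B^r\rangle ,
\]
so $\langle C_1\cdots C_r\rangle\le \mathrm e^r\langle B^r\rangle$. In particular we may assume $\langle B^r\rangle>0$.

Consider a monomial of degree $r$ in the $A_l$ with support $T$, and let $t=|T|$. Apply \eqref{eq:rkt} with the $A_l$, $l\in T$, as the first $t$ factors. The value of the monomial is then at most $\binom rt\mathrm e^r\langle B^{r-t}\prod_{l\in T}A_l\rangle$. At most $\binom rt$ monomials have support $T$, and $\sum_{|T|=t}\prod_{l\in T}A_l\le A^t/t!$. Hence
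\[
\langle h_r\rangle\le\mathrm e^r\sum_t\binom rt^2\frac{r^t}{t!}\,\big\langle B^{r-t}(A/r)^t\big\rangle\le(4\mathrm e^2)^rM .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:many}
If the format is not flat and $m\ge2r\ge2$, then $\mu>0$ and $N\le2520^r\mu$.
\end{lemma}

\begin{proof}
Let $n_1$ be the largest block size. There can be much cancellation in \eqref{eq:degree} when $n_1$ is close to $m$. We account for it by writing
\[
\Sigma=\prod_{i\ge2}(1-Y_i)^{n_i}\sum_{q\ge0}h_q(D_0-Y_1,\dots,D_m-Y_1)\,(1-Y_1)^{n_1-m-1-q}.
\]
Let $A_1,\dots,A_p$ be the list made of $D_0-Y_1,\dots,D_m-Y_1$, of $m+1-n_1+2r$ copies of $Y_1$, and of $n_i$ copies of $Y_i$ for $i\ge2$. For $q\le r$ we have $|n_1-m-1-q|\le m+1-n_1+2r$. The coefficients of $(1-Y)^a$ are bounded in absolute value by those of $(1-Y)^{-a'}$ whenever $a'\ge|a|$. Therefore
\[
N\le\widehat N:=\langle h_r(A_1,\dots,A_p)\rangle .
\]
Moreover $\widehat N>0$, because every $Y_i$ is on the list.

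Put $K=\sum\kappa_iY_i$. For $i\ge2$ we have $n_i\le n/2\le 3m/4\le3\delta_i/4$. This gives $\kappa_i\ge r/2$ and $1+\delta_i+n_i\le7\kappa_i$. So each $A_l$ is bounded by some $D_j\le2G_j+Y_1+2K/r$. The sum of the list satisfies
\[
A=(D_0-H)+(\delta_1-n_1+1+2r)Y_1+\sum_{i\ge2}(1+\delta_i+n_i)Y_i\le2G_0+2rY_1+7K .
\]
Thus every factor in Lemma~\ref{lem:complete} is at most $7(G_j+Y_1+K/r)$ for some $j$. Expanding the product, we find $b,u,v$ with $|b|+u+v=r$ and
\[
\widehat N\le630^r\big\langle G^b\,Y_1^u\,(K/r)^v\big\rangle\le630^r\langle G^b\,Y_1^u\,\Theta\rangle .
\]
Here we used $(K/r)^v\le K^v/v!\le\exp K\le\Theta$.

If $\kappa_1>0$, then $Y_1\Theta\le\Theta$, and $Y_1^u$ can be dropped. If $\kappa_1=0$, then $n_1>m$. Since the format is not flat, $Y_1\le G_j$ for some $j$, and $Y_1^u$ can be absorbed into $G^b$. In both cases Proposition~\ref{prop:vertices} gives $\widehat N\le2520^r\mu$.
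\end{proof}

With fewer constraints we can afford losses that are exponential in $n$.

\begin{lemma}\label{lem:few}
If the format is not flat, then $\mu>0$ and $N\le2^r192^n\mu$.
\end{lemma}

\begin{proof}
Expand the numerator of $\Sigma$ into $2^n$ signed monomials. In degree $r$, each is multiplied by at most $\binom nm\le2^n$ products of the $D_j$. As $Y_i\le D_0$, we get $N\le4^n\langle D^a\rangle$ for some $a$ with $|a|=r$. Note that $\langle D^a\rangle>0$.

Bound each of the $n$ factors of $D_1\cdots D_mD^a$ by $G_j+G_j+H$. This gives $3^n$ terms $H^sG^b$ with $s+|b|=n$. In each term, at most $s$ of the indices $j\ge1$ have $b_j=0$. At most $\prod(n_i+1)\le2^n$ monomials $Y^\sigma$ of $H^s$ divide $Y^{\mathbf n}$. So for suitable $s,b,\sigma$,
\[
N\le4^n\langle D^a\rangle\le24^n\binom s\sigma Z,\qquad Z=[Y^{\mathbf n-\sigma}]G^b .
\]
It remains to find an instance with at least $2^{-r}8^{-s}\binom s\sigma Z$ regular minima.

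Let $x'$ consist of $\sigma_i$ variables from each block $i$, and let $x''$ be the other variables. Take $n-s$ split polynomials $g_l(x'')$, of which $b_j$ have class $G_j$. They have $Z$ simple real common zeros. Add them as constraints to a program in $x'$ from Proposition~\ref{prop:twins}, with $p$ constraints. The result has at least $8^{-s}\binom s\sigma Z$ regular minima. We now choose $p$ and bring this program into the given format.

Suppose first that $\max\sigma_i\le m$, and take $p=\min(m,s)$. Choose $m-p$ indices $j\ge1$ with $b_j>0$, and for each let $f_j$ be one of the $g_l$ of class $G_j$. The other $p$ constraints $f_j$ are the multilinear ones. At most $r$ of the $g_l$ are left, and Lemma~\ref{lem:penalty} removes them at a cost of at most $2^r$.

Suppose next that $\max\sigma_i>m$, and take $p=\max\sigma_i$. The multilinear constraints are then linear forms $u_1,\dots,u_p$. Use Lemma~\ref{lem:penalty}(a) to move $u_{m+1},\dots,u_p$ and all $g_l$ into the objective, and call the new objective $Q$. The forms $u_a$ with $a>m$ involve only blocks with $n_i>m$. Since the format is not flat, each such block has $d_{j,i}\ge2$ for some $j$. Hence every monomial of $Q$ is allowed in some $f_j$, and we can write $Q=Q_0+\dots+Q_m$ accordingly. Put
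\[
f_0=Q_0+\eps^{-1}(u_1+\dots+u_m),\qquad f_j=u_j-\eps Q_j\quad(1\le j\le m).
\]
This is an instance of the format, and $f_0=Q$ on its feasible set. Its constraints tend to $u_1,\dots,u_m$ as $\eps\to0$, so all the minima persist.
\end{proof}

Together these estimates cover every format.

\begin{theorem}\label{thm:main}
No instance of a flat format has a strict local minimum. For every other format,
\[
\max\{1,\;C^{-(n-m)}N\}\le\mu\le N,
\]
where one may take $C=2^{24}$. The statement is false for every $C<2$.
\end{theorem}

\begin{proof}
Suppose that block $i$ makes the format flat. Fixing the other blocks leaves $m<n_i$ affine-linear constraints. Every feasible point thus lies on a feasible line along which $f_0$ is affine-linear, and it is not a strict local minimum.

Now suppose that the format is not flat. For $r=0$, split polynomials give $\mu=N>0$. For $m\ge2r\ge2$, use Lemma~\ref{lem:many}. Otherwise $n<3r$, and Lemma~\ref{lem:few} suffices because $2\cdot192^3<2^{24}$.

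Finally, unconstrained cubics have $N=2^r$. They have $\mu=1$, since the restriction of a cubic to a line cannot have two strict local minima.
\end{proof}

\begin{example}
Let $k=n$ and let all degrees be one. For $m=0$ the format is flat, although \eqref{eq:degree} gives about $n!/\mathrm e$ critical points. For $m=1$, the algebraic degree is the number of derangements of $n+1$ letters \cite[Theorem 6.1]{LMR2}. Proposition~\ref{prop:twins} gives at least $n!/8^n$ regular minima, already on a hyperplane.
\end{example}

\section{Instances with only real critical points}\label{sec:real}

The constant in Theorem~\ref{thm:main} is too large to be useful in small formats. Here we obtain exact counts by Viro's patchworking. Unimodular triangulations give real solutions of square systems \cite{Sturmfels}, and \cite{Shustin,IS} apply patchworking to unconstrained critical points. We triangulate the Cayley polytope by the chimney construction of \cite{HPPS}. The additional ingredient needed for Lagrange systems is Lemma~\ref{lem:weights}.

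Number the variables $x_1,\dots,x_n$ block by block. Let $P_\nu\subset\Z^{m+1}\times\Z^\nu$ be the set of $p=(e_j,\alpha)$ such that the monomial $x^\alpha$ in $x_1,\dots,x_\nu$ is allowed in $f_j$. The \emph{room} of $p$ in block $i$ is $\rho_i(p)=d_{j,i}-\deg_{X_i}x^\alpha$, a linear function of $p$. If $\rho$ is the room in the block of $x_\nu$, then
\[
P_\nu=\{(p,b):p\in P_{\nu-1},\ 0\le b\le\rho(p)\}.
\]
We define \emph{chains} recursively. The only chain in $P_0$ is $(e_0,\dots,e_m)$. A chain $(p_0,p_1,\dots)$ in $P_{\nu-1}$, an index $l$ and an integer $0\le b<\rho(p_l)$ give the chain
\[
(p_0,\rho(p_0)),\dots,(p_{l-1},\rho(p_{l-1})),\ (p_l,b),\ (p_l,b+1),\ (p_{l+1},0),\dots
\]
in $P_\nu$. We say that this step \emph{doubles} $p_l$. By induction, each chain is a lattice basis, listed in the lexicographic order of $(j,\alpha)$.

\begin{lemma}\label{lem:regular}
There is a function $\omega\colon P_n\to\Z$ whose regular subdivision has the chains as its maximal cells.
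\end{lemma}

\begin{proof}
Suppose that $\omega_{\nu-1}$ has this property on $P_{\nu-1}$. Since $\rho$ is linear, its pullback subdivides $P_\nu$ into the prisms over the chains. Define $\psi(p,0)=0$, and let $\psi(p,b+1)-\psi(p,b)$ be the lexicographic rank of $(p,b)$. For a large integer $M$, the function $\omega_\nu=M\omega_{\nu-1}+\psi$ subdivides each prism as $\psi$ does.

On a prism, linear functions have the form $(p_l,b)\mapsto a_l+\gamma b$ with arbitrary $a_l$ and $\gamma$. A maximal cell occurs exactly when $\gamma$ equals an increment $\psi(p_l,b+1)-\psi(p_l,b)$. The increments increase along the chain and with $b$, so this cell is the chain displayed above.
\end{proof}

The \emph{weights} of a chain are the integers $w_p$ defined by $\sum w_p\,p=(e_0,0)$. A chain in $P_n$ is \emph{good} if none of its weights is zero.

\begin{lemma}\label{lem:weights}
A step gives $(p_l,b)$ a positive weight and $(p_l,b+1)$ a nonpositive weight, and changes no other weight. The second weight is zero exactly when $b=\rho(p_0)=\dots=\rho(p_{l-1})=0$, and then $p_l$ had positive weight. For each point $q$ of weight zero there is a coordinate $\xi_q$ with $\xi_q(q)=1$ that vanishes at $(e_0,0)$ and on the rest of the chain.
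\end{lemma}

\begin{proof}
We show by induction that, for every block $i$, the sum $\sum w_p\rho_i(p)$ over an initial segment of a chain is positive unless $\rho_i$ vanishes on the segment. In $P_0$, the sum over a nonempty segment is $d_{0,i}$.

For a step, write $w_a$ for the weight of $p_a$, and put $U_l=\sum_{a<l}w_a\rho(p_a)$ and $u=U_l+bw_l$. The two new weights are $u+w_l$ and $-u$, and the others are unchanged. By induction $U_l\ge0$ and $U_{l+1}=U_l+\rho(p_l)w_l>0$. Interpolating between them gives $u+w_l>0$ and $u\ge0$, with $u=0$ exactly when $b=U_l=0$. This proves the first two claims for this step.

For a block not containing $x_\nu$, the only new sum ends at $(p_l,b)$. It is an old sum plus $(u+w_l)\rho_i(p_l)$, as required. For the block of $x_\nu$, the first $l$ points now have no room. The subsequent sums are $(u+w_l)(\rho(p_l)-b)$, $U_{l+1}$, $U_{l+2},\dots$, all positive. This completes the induction.

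The last claim holds in $P_0$. A point of weight zero keeps its coordinate until it is doubled, and then both new weights are nonzero. For a newly created zero weight, take the newest coordinate.
\end{proof}

Choose nonzero real numbers $c_p$ with arbitrary signs, and put
\begin{equation}\label{eq:viro}
f_j=\sum_{p=(e_j,\alpha)\in P_n}c_p\,t^{\omega(p)}x^\alpha .
\end{equation}
For $a\in\Z_{>0}^k$ define
\[
E(a)=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{m-|J|}\prod_i\binom{a_i-1+\sum_{j\in J}d_{j,i}}{n_i}.
\]

\begin{theorem}\label{thm:real}
For small $t>0$, the instance \eqref{eq:viro} has exactly $N$ complex critical points, all real and nondegenerate. If $r\ge1$, exactly $E(d_{0,1},\dots,d_{0,k})+E(1,\dots,1)$ of them are local extrema. In particular, $\mu$ is at least half of this number.
\end{theorem}

\begin{proof}
The Lagrange equations can be solved for the linear terms of $f_0$ and the constant terms of $f_1,\dots,f_m$. The solutions $(f,x,\lambda)$ therefore form an affine space of the same dimension as the space of instances. This has two consequences. For a generic instance, all $x_\nu$, all $\lambda_j$ and $f_0(x)$ are nonzero at each critical point. Also, an instance with $N$ nondegenerate solutions has no others, since every solution is a limit of solutions of generic instances.

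Put $z=(\zeta_0,\dots,\zeta_m,x)$ with $\zeta_0=1/f_0(x)$ and $\zeta_j=-\lambda_j\zeta_0$, and let $y_p=c_pt^{\omega(p)}z^p$. For $z$ in the torus, the Lagrange equations become
\begin{equation}\label{eq:toric}
\sum_{p\in P_n}y_p\,p=(e_0,0).
\end{equation}

\emph{Each good chain gives a real solution.} For a chain $\Gamma$, the $y_p$ with $p\in\Gamma$ are coordinates on the torus, defined over $\R$. By Lemma~\ref{lem:regular}, every other $y_p$ is a Laurent monomial in them times a positive power of $t$. So \eqref{eq:toric} reads $y_p=w_p+O(t)$ for $p\in\Gamma$. If $\Gamma$ is good, there is a unique solution tending to $(w_p)$, and it is real. These solutions are distinct, since $\Gamma$ is the set of $p$ with $y_p\not\to0$.

\emph{There are $N$ good chains.} For generic complex $c_p$, the system \eqref{eq:toric} has $N$ solutions over the field of Puiseux series in $t$. We show that each comes from a good chain. The order $v(p)$ of $y_p$ differs from $\omega(p)$ by a linear function. So the points minimizing $v$ lie in a chain $\Gamma$. They are linearly independent, and \eqref{eq:toric} forces $\min v=0$ and $y_p\to w_p$ for $p\in\Gamma$.

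The linear function that agrees with $v$ on $\Gamma$ is then $\sum_{w_q=0}v(q)\xi_q$. By Lemma~\ref{lem:regular}, it is strictly smaller than $v$ off $\Gamma$. If some $w_q$ were zero, every $p\ne q$ with $\xi_q(p)\ne0$ would have $v(p)>v(q)$. This contradicts the equation $\sum_p\xi_q(p)y_p=0$ in \eqref{eq:toric}. Hence $\Gamma$ is good, and the solution is the one found above.

\emph{The index.} The quadratic form $\sum_py_p(\theta_j+\alpha\cdot\eta)^2$ in $(\theta,\eta)\in\R^{m+1}\times\R^n$ tends to a nondegenerate form whose signs are those of the weights. By \eqref{eq:toric} it equals
\[
\theta_0^2+2\sum_{j\ge1}(\theta_j-\theta_0)\,\zeta_j\,df_j(\eta)+\zeta_0\nabla^2\mathcal L(\eta,\eta),
\]
with derivatives taken in logarithmic coordinates. So $df_1,\dots,df_m$ are independent, and $\zeta_0\nabla^2\mathcal L$ is nondegenerate on their common kernel. Its index there is the number of negative weights minus $m$. By Lemma~\ref{lem:weights}, this is the number $\pi$ of steps that double a point of positive weight. The local extrema are the good chains with $\pi=0$ or $\pi=r$.

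\emph{The extrema.} If $\pi=0$, each step doubles the unique nonpositive point belonging to some constraint. At the start of block $i$, arrange the $\delta_i$ units of room of these points in a row. A step selects a unit and deletes it together with all earlier units. The steps in block $i$ thus form an $n_i$-subset of the row. The chain is good exactly when every constraint is selected at least once. Inclusion--exclusion gives $E(1,\dots,1)$ chains.

If $\pi=r$, only $m$ steps double a nonpositive point, and in a good chain they must remove the $m$ initial zeros. Equivalently, every step doubles the first point belonging to some $f_j$, every constraint is selected, and no zero is created. In block $i$ these first points have a row of $d_{0,i}+\delta_i$ units. A step now deletes only the units before the selected one. It creates a zero exactly when it selects the first remaining unit. So the steps form an $n_i$-subset avoiding the first unit, which gives $E(d_{0,1},\dots,d_{0,k})$ chains.

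Replacing $f_0$ by $-f_0$ if necessary, at least half of the extrema are minima.
\end{proof}

\begin{example}
Take $n_1=n_2=2$, a bilinear objective and two biquadratic constraints. Then $N=208$, and the instance solved in \cite[Example 4.1]{Rose} has $22$ real critical points. Here $E(1,1)=\binom42^2-2\binom22^2=34$. Theorem~\ref{thm:real} gives an instance with $208$ real critical points, of which $140$ are saddles and $68$ are local extrema. Hence $\mu\ge34$.
\end{example}

\paragraph{Outlook}
We have not tried to optimize $C$, and its best value remains open. It would also be interesting to know for which Newton polytopes the sparse algebraic degree of \cite{LMR1} counts local minima in the same sense.

On the computational side, \cite{Rose} asks for instances with easily computed critical points, and \cite{LMR2} provides start systems for linear objectives on hypersurfaces. In every format, the family \eqref{eq:viro} has exactly $N$ solution paths, starting at the integer points $y_p=w_p$. Our exponents $\omega(p)$ are large, so a practical method would need a more economical choice.

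\end{document}
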